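\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Mset}{\widehat{\mathcal{M}}}

\begin{document}

\title{\bf The Price of an Unknown Noise Distribution in Rank-Based Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Rank-based confidence sets for regression models need no moment conditions. We ask how small they can be, measuring size by the squared Hellinger distance that the actual noise induces. Suppose that the noise is independent of the covariates and that the regression function is one of $M\le e^n$ candidates. An oracle that knows the noise distribution has rate $\log M/n$. We construct a rank-based confidence set with finite-sample coverage for every noise distribution and every design. If the likelihood ratio between any two shifts of the noise has at most $K$ monotone pieces, its rate is $(\log M+K\log n)/n$, and this is minimax optimal for $13\le K\le n^{1/3}$. Log-concave, Student and Pareto noise all have $K\le3$. Over all unimodal noise distributions, the minimax rate is $\log M/n+\sqrt{\log M}\,n^{-5/6}$ up to a factor $(\log n)^{5/6}$, and the same procedure attains it. Both upper bounds extend to sparse linear models, and the first extends to an oracle inequality under misspecification. As a corollary, $5/6$ is the exact exponent of the squared Hellinger error for estimating the center of an unknown symmetric unimodal distribution.

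\par\vspace{9pt}\noindent{\it Key words and phrases:} Adaptive inference; Heavy-tailed data; Hellinger distance; Model selection; Rank statistics.

\section{Introduction}

When the response is heavy-tailed, average prediction losses are a poor basis for comparing models, and their expectations may not exist. \cite{cai2023} proposed to compare the losses through rank-sums. Building on the cross-validation with confidence of \cite{lei2020}, that method returns a set of models. A model that wins every population rank-sum comparison belongs to the set with asymptotically guaranteed probability, whatever the tails are. The guarantee concerns coverage, and it leaves open which wrong models are excluded. This paper studies that question: how much accuracy must be given up by a procedure that is valid for every noise distribution?

The natural benchmark is an oracle that knows the noise distribution. It can tell two regression functions apart when the squared Hellinger distance between the corresponding data distributions is large compared with $1/n$, and it can select among $M$ of them at rate $\log M/n$ \citep{lecam1973,birge2006}. What this means for the regression function depends strongly on the noise. A slope is determined to within $n^{-1/2}$ under Cauchy noise, to within $n^{-1}$ under Pareto noise, and still more precisely if the density has a suitable pole. To compete with the oracle, a procedure has to find out which features of the noise carry the information.

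For a fixed noise density with finite Fisher information, the classical theory of adaptive inference does this asymptotically in parametric models \citep{hajek1962,stone1975,bickel1982}; see \cite{feng2024} for a convex version. The finite-sample theory is recent and mostly concerns the center of a symmetric distribution \citep{gupta2023,kao2024}. For that problem, \cite{compton2025} match the oracle up to polylogarithmic factors for mixtures of symmetric log-concave densities with a common center. They also show that a polynomial loss is unavoidable for symmetric unimodal densities. \cite{wang2026} attain the oracle rate for symmetric log-concave densities, and \cite{compton2026} develop algorithms for linear regression. For general regression classes, $\rho$-estimators give Hellinger oracle inequalities \citep{baraud2017,baraud2018}. They fit the noise density together with the regression function, and their bounds include the cost of estimating it. In the worst case, that cost is $n^{-4/5}$ for log-concave densities \citep{kim2016} and at least $n^{-2/3}$ for unimodal ones \citep{birge1987}.

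We show that the price of not knowing the noise is much smaller than the cost of estimating it. Assume that the noise is independent of the covariates and that one of the $M$ candidates is correct up to an intercept. We construct a single confidence set that is valid for every noise distribution. When the likelihood ratios between shifts of the noise have at most $K$ monotone pieces, its squared Hellinger radius is of order
\[
\frac{\log M+K\log n}{n}.
\]
When the noise is only assumed to be unimodal, the squared radius is, up to a logarithmic factor,
\[
\frac{\log M}{n}+\frac{\sqrt{\log M}}{n^{5/6}}.
\]
We prove matching lower bounds for all selection rules, in the first case for $13\le K\le n^{1/3}$. Hence, up to logarithms, an unknown unimodal noise is free exactly when $\log M$ exceeds $n^{1/3}$. The upper bounds need no symmetry, moments or Fisher information, and no condition on the design or on the size of the candidate functions. To our knowledge both rates are new, and the exponent $5/6$ is new even in the location problem of \cite{compton2025}.

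The method compares two models at a time. The residuals of the rival model serve as a reference sample, and each validation residual is replaced by a score of its rank in two shifted copies of that sample. The main technical tool is a way to learn a good score for every shift at once, without estimating a density. We maximize the worst-case gain over a distribution-free confidence region for the noise law. This is in the spirit of the least informative distributions of \cite{huber1964} and the one-sided inference of \cite{donoho1988}. The exponent $5/6$ comes from an inequality that bounds how much Hellinger information a unimodal law can lose within this region.

\section{Methodology}

\subsection{Preliminary}

We observe $3n$ independent copies of $(X,Y)$, where $n\ge2$, $Y$ is real and $X$ takes values in an arbitrary space. The class $\F$ of candidate functions is either fixed in advance or fitted on separate data, on which we condition. Let $P_{f,G}$ be the law of $(X,Y)$ when
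\[
Y=f(X)+\eps,\qquad \eps\sim G\ \text{ independent of } X.
\]
The law of $X$ is arbitrary and is suppressed in the notation. The law $G$ need not be centered, so it absorbs the intercept. We write $Gu=\int u\,dG$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $G_d$ be the law of $\eps+d$, and put $h_G(d)=h(G,G_d)$. With $X'$ an independent copy of $X$, the distance between two models is
\[
D_G^2(f_0,f_1)=\E\, h_G^2\big\{(f_1-f_0)(X)-(f_1-f_0)(X')\big\}.
\]
This is the Hellinger distance between the data distributions, modulo the intercept:
\begin{equation}\label{eq:equiv}
\inf_{t\in\R}h^2(P_{f_1,G},P_{f_0+t,G})\le D_G^2(f_0,f_1)\le4\inf_{t\in\R}h^2(P_{f_1,G},P_{f_0+t,G}).
\end{equation}
Indeed, $h^2(P_{f_1,G},P_{f_0+t,G})=\E h_G^2\{(f_1-f_0)(X)-t\}$. Averaging over $t=(f_1-f_0)(X')$ gives the first inequality, and the triangle inequality gives the second.

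This distance limits every confidence set, for every noise law and design. Suppose that a set has coverage $1-\alpha$ under all translates of one known $G$. Total variation is at most $h$, and $h^2$ is subadditive over products. So when $f_1$ is true, the set contains $f_0$ with probability at least $1-\alpha-\sqrt{3n}\,D_G(f_0,f_1)$.

The following notion is adapted from \cite{baraud2017}. Put $\eta_d=(dG_d-dG)/(dG_d+dG)$, which is an increasing function of the likelihood ratio.

\begin{definition*}
The law $G$ has order at most $K$ if, for every $d$, there is a version $\eta_d:\R\to[-1,1]$ that is monotone on each of at most $K$ intervals partitioning $\R$. Single points count as intervals. The law $G$ is unimodal if, apart from a possible atom at a point $y_0$, it has a density that is nondecreasing to the left of $y_0$ and nonincreasing to the right.
\end{definition*}

Log-concave densities have order 1. Densities that are log-convex on a half-line and zero elsewhere, such as Pareto densities and gamma densities with shape below one, have order at most 2. Student densities with any $\nu>0$ degrees of freedom have order at most 3, because the derivative of the likelihood ratio has the sign of $d\{\nu-y(y-d)\}$.

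\subsection{Rank scores learned from residuals}

A \emph{score} is a function $\psi:\R\to[-1/4,1/4]$ of bounded variation. For any function $u$, let $V(u)$ be the sum of $\|u\|_\infty$ and the total variation of $u$. For shifts $a,a'$, define
\[
\varphi_{\psi,a,a'}(y)=\psi(y+a)-\psi(y+a')-2\psi(y+a)^2-2\psi(y+a')^2 .
\]
We call $G\varphi_{\psi,a,a'}$ the \emph{gain} of $\psi$. It measures how well $\psi$ separates $G_a$ from $G_{a'}$. Note that
\begin{equation}\label{eq:gain}
G\varphi_{\psi,d,0}=\int(\psi\eta_d-2\psi^2)\,d(G_d+G),\qquad \eta_d^2\,d(G_d+G)\ge(\sqrt{dG_d}-\sqrt{dG})^2 .
\end{equation}
The oracle would use $\psi=\eta_d/4$, whose gain is at least $h_G^2(d)/8$.

We replace $G$ by a reference sample with order statistics $r_{(1)}\le\dots\le r_{(n)}$. Call a function or sequence $u$ \emph{unimodal} if it is bounded and nonnegative and every set $\{u>t\}$ is an interval. Let $\lambda=C_0\log n/n$, where $C_0$ is the absolute constant in Lemma \ref{lem:spacings}. Let $\W$ be the set of weights $w\in[0,\infty)^n$ such that
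\begin{equation}\label{eq:W}
\Big|\sum_{l=1}^n\Big(w_l-\frac1n\Big)u_l\Big|\le\Big(\frac\lambda n\sum_{l=1}^nu_l^2\Big)^{1/2}+\lambda\|u\|_\infty
\quad\text{for all unimodal }u\in\R^n .
\end{equation}
This set is compact and convex, and it does not depend on the data. The learned score $\wh\psi_{a,a'}$ maximizes
\begin{equation}\label{eq:program}
\wh\Phi(\psi)=\min_{w\in\W}\sum_{l=1}^nw_l\,\varphi_{\psi,a,a'}(r_{(l)})-4\lambda V(\psi).
\end{equation}

This is a finite-dimensional problem. Let $z_1<\dots<z_q$ be the distinct values among the $2n$ numbers $r_l+a$ and $r_l+a'$. Replacing $\psi$ by the step function that equals $\psi(z_j)$ on $[z_j,z_{j+1})$, extended as a constant at both ends, does not decrease $\wh\Phi$. On such step functions, $\wh\Phi$ is a continuous concave function of a vector in $[-1/4,1/4]^q$. We take the maximizer of least Euclidean norm. That vector depends only on the ordering of the $2n$ numbers, and $\wh\psi_{a,a'}(e)$ depends on $e$ only through its rank among them.

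\subsection{The selection algorithm}

Let $M=|\F|\ge2$. Infinite classes are treated in the next subsection.

\begin{itemize}
\item[1.] Split the data into a reference sample $(X_l^0,Y_l^0)_{l\le n}$ and $n$ pairs $\{(X_i,Y_i),(X_i',Y_i')\}_{i\le n}$.
\item[2.] For each model $f_0\in\F$ and each rival $f_1\in\F$:
\begin{itemize}
\item[(a)] Compute the reference residuals $r_l=Y_l^0-f_1(X_l^0)$ of the rival.
\item[(b)] For each $i$, learn $\psi_i=\wh\psi_{a_i,a_i'}$ with $a_i=(f_1-f_0)(X_i)$ and $a_i'=(f_1-f_0)(X_i')$.
\item[(c)] With $e_i=Y_i-f_0(X_i)$ and $e_i'=Y_i'-f_0(X_i')$, let
\[
\xi_i(f_0,f_1)=\psi_i(e_i)-\psi_i(e_i'),\qquad T(f_0,f_1)=\sum_{i=1}^n\Big\{\xi_i(f_0,f_1)-\frac12\xi_i^2(f_0,f_1)\Big\}.
\]
\end{itemize}
\item[3.] For $\alpha\in(0,1)$, output the confidence set and the selected model
\[
\Mset=\Big\{f_0\in\F:\max_{f_1\in\F}T(f_0,f_1)\le\log\frac M\alpha\Big\},\qquad
\wh f\in\arg\min_{f_0\in\F}\max_{f_1\in\F}T(f_0,f_1).
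\]
\end{itemize}

If $f_0$ is true, then $e_i$ and $e_i'$ are exchangeable given the covariates, so $\xi_i$ is symmetric whatever score was learned. If $f_1$ is true, then the reference residuals are a sample from $G$, and $\psi_i$ has been trained to separate exactly the laws of $e_i$ and $e_i'$.

\subsection{Infinite classes of candidate models}\label{sec:infinite}

In general, let $M\ge2$ be any number with the following property. For every data set and every $f^*\in\F$, each of the vectors $(\xi_i(f^*,f))_{i\le n}$ and $(\xi_i(f,f^*))_{i\le n}$ takes at most $M$ values as $f$ ranges over $\F$. The algorithm and Theorems \ref{thm:cover}--\ref{thm:oracle} apply with this $M$, under the usual convention that suprema over $\F$ are measurable.

Because the procedure uses only ranks, $M$ is finite for linear models. Let $\F=\{x\mapsto x^{\rm T}\beta:\beta\in\R^p,\ \|\beta\|_0\le s\}$. The value of $\xi_i$ is determined by the ordering of the $2n+2$ numbers $r_l+a_i$, $r_l+a_i'$, $e_i$, $e_i'$, which are affine in $\beta$. There are at most $6n^3$ comparisons in total, and $m$ affine functions on $\R^s$ have at most $(2m+1)^s$ sign vectors. Summing over supports, we may take
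\begin{equation}\label{eq:sparse}
M=(13pn^3)^s .
\end{equation}

\subsection{Optimality analysis}

We begin with coverage, which holds without any condition on $G$.

\begin{theorem}\label{thm:cover}
Let the data have law $P_{f^*,G}$ with $f^*\in\F$. Then $\P(f^*\in\Mset)\ge1-\alpha$.
\end{theorem}

The next theorem bounds the size of the set. The algorithm is not told which case holds, and it does not use $K$ or $k$.

\begin{theorem}\label{thm:size}
Let the data have law $P_{f^*,G}$ with $f^*\in\F$. With probability at least $1-\alpha-1/n$, the following bounds hold for all $f\in\Mset\cup\{\wh f\}$.
\begin{itemize}
\item[(a)] If $G$ has order at most $K$, then
\[
D_G^2(f,f^*)\le C\,\frac{\log(M/\alpha)+K\log n}{n}.
\]
\item[(b)] If $G$ is a mixture of $k$ log-concave densities with a common mode, then the bound in (a) holds with $K=k\log n$.
\item[(c)] If $G$ is unimodal, then
\[
D_G^2(f,f^*)\le C\Big\{\frac{\log(M/\alpha)}n+\frac{\sqrt{\log(nM/\alpha)}\,(\log n)^{1/3}}{n^{5/6}}\Big\}.
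\]
\item[(d)] If $G$ has finite Fisher information for location, then $D_G^2(f,f^*)\le C_G\log(M/\alpha)/n$, where $C_G$ depends only on $G$.
\end{itemize}
\end{theorem}

The constants in (a)--(c) are absolute, so $G$ may change with $n$. Fitted candidates are rarely exactly correct, and the noise may be only roughly independent of $X$. The selected model is robust to both departures.

\begin{theorem}\label{thm:oracle}
Let the data have an arbitrary law $P$. Fix any $f^*\in\F$ and any law $G^*$ of order at most $K$. With probability at least $1-\alpha-1/n$,
\[
\inf_{t\in\R}h^2(P,P_{\wh f+t,G^*})\le C\Big\{h^2(P,P_{f^*,G^*})+\frac{\log(M/\alpha)+K\log n}n\Big\}.
\]
\end{theorem}

For example, if $P$ arises from $P_{f^*,G^*}$ by altering the response arbitrarily with probability $\pi$, the first term in braces is at most $2\pi$. The last result of this section shows that the rates cannot be improved, by rank methods or by any other.

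\begin{theorem}\label{thm:lower}
There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $2\le M\le e^n$. Let $(\mathcal G,\rho)$ be one of these pairs:
\begin{itemize}
\item[(a)] $\mathcal G$ consists of one arbitrary law, and $\rho=\log M/n$;
\item[(b)] $\mathcal G$ consists of the symmetric laws of order at most $K$, where $13\le K\le n^{1/3}$, and $\rho=(\log M+K\log n)/n$;
\item[(c)] $\mathcal G$ consists of the symmetric unimodal laws, and $\rho=\log M/n+\sqrt{\log M}\,n^{-5/6}$.
\end{itemize}
Then there are a law of $X$ and functions $f_1,\dots,f_M$ such that, for every selection rule $\wh m$, there are $m\le M$ and $G\in\mathcal G$ for which data with law $P_{f_m,G}$ give
\[
\P\big\{D_G^2(f_{\wh m},f_m)\ge c\rho\big\}\ge1/5 .
\]
\end{theorem}

\section{Learning Hellinger Information from One Sample}

This section contains the general tool behind the upper bounds. It concerns a single sample on the real line. For $\tau>0$, let $\N_\tau(G)$ be the set of finite measures $G'$ such that
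\[
|G'u-Gu|\le\sqrt{\tau\,Gu^2}+\tau\|u\|_\infty\quad\text{for all unimodal }u:\R\to[0,\infty).
\]
The gain that can be guaranteed throughout this neighborhood is
\[
J_\tau(G,d)=\sup_\psi\Big\{\inf_{G'\in\N_\tau(G)}G'\varphi_{\psi,d,0}-\tau V(\psi)\Big\},
\]
where the supremum is over all scores. Taking $\psi=0$ shows that $J_\tau\ge0$.

\begin{theorem}\label{thm:learn}
Let $r_1,\dots,r_n$ be independent draws from an arbitrary law $G$. With probability at least $1-1/n$, simultaneously for all $a,a'\in\R$, the score $\wh\psi=\wh\psi_{a,a'}$ satisfies
\[
G\varphi_{\wh\psi,a,a'}\ge J_{11\lambda}(G,a-a').
\]
\end{theorem}

Uniformity in the shifts is what allows an arbitrary design, since every pair of observations may have its own shift. It remains to compare $J_\tau$ with the information available to the oracle. This comparison is deterministic.

\begin{theorem}\label{thm:info}
Let $\tau>0$, $d\in\R$ and $J=J_\tau(G,d)$.
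\begin{itemize}
\item[(a)] For every $G$ and every $G^*$ of order at most $K$, $\ h_{G^*}^2(d)\le C\{J+K\tau+h^2(G,G^*)\}$.
\item[(b)] If $G$ is a mixture of $k$ log-concave densities with a common mode, then for every $n\ge2$, $\ h_G^2(d)\le C(J+k\tau\log n+1/n)$.
\item[(c)] If $G$ is unimodal, then $h_G^2(d)\le C\{J+\tau+\tau^{1/3}(J+\tau)^{1/2}\}$.
\item[(d)] If $G$ has finite Fisher information, then $h_G^2(d)\le C_G(J+\tau^2)$.
\end{itemize}
\end{theorem}

The extreme case in (c) is a staircase density with $n^{1/3}$ steps of height $n^{-1/3}$. An oracle that knows the positions of the steps has information $h_G^2(d)\asymp|d|\,n^{-1/3}$ about a small shift $d$. A sample of size $n$ cannot locate the steps accurately, and only information of order $d^2$ can be used. At the detection limit $d=\sqrt{\log M/n}$, the oracle's information is $\sqrt{\log M}\,n^{-5/6}$. The proof of Theorem \ref{thm:lower}(c) makes this picture precise.

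\section{Examples}

\subsection{Case 1: sparse linear regression}

Take the class in Section \ref{sec:infinite}, let $\beta^*$ be the true coefficient, and put $\rho_n=s\log(np/\alpha)/n$. The bounds below follow from (\ref{eq:sparse}) and Theorem \ref{thm:size}(a). They hold for all $\beta$ in the confidence set, with probability at least $1-\alpha-1/n$, once $\rho_n$ is small enough. In this subsection, constants may depend on the named noise law.

Suppose first that $X\sim N(0,I_p)$ and $h_G^2(d)\ge c\min(|d|^\kappa,1)$. Then $D_G^2\ge c\min(\|\beta-\beta^*\|_2^\kappa,1)$, so for noise of bounded order
\[
\|\beta-\beta^*\|_2\le C\rho_n^{1/\kappa}.
\]
Gaussian and Student noise, including Cauchy noise, have $\kappa=2$. If the support of $G$ starts at $y_0$, then $h_G^2(d)\ge G[y_0,y_0+|d|)$. This gives $\kappa=1$ for uniform and Pareto noise, and $\kappa$ equal to the shape for gamma noise with shape below 2. If $G$ mixes an atom of mass $\pi$ with a Student law, then it has order at most 7 and $h_G^2(d)\ge2\pi$ for $d\ne0$. The set then contains no vector other than $\beta^*$ once $\rho_n\le c\pi$.

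The design may be heavy-tailed as well. Let the noise and the coordinates of $X$ be independent standard Cauchy variables, as in one of the experiments of \cite{cai2023}. Then $(\beta-\beta^*)^{\rm T}(X-X')$ is Cauchy with scale $2\|\beta-\beta^*\|_1$. Hence $D_G^2\ge c\min(\|\beta-\beta^*\|_1,1)$, and $\|\beta-\beta^*\|_1\le C\rho_n$. The same algorithm produces all of these rates.

\subsection{Case 2: the center of a symmetric unimodal distribution}

Multiplying each observation by a random sign turns the location problem into a regression. This determines the exponent of the polynomial gap found by \cite{compton2025}.

\begin{corollary}\label{cor:loc}
Suppose that we observe $3n$ independent copies of $\theta+\eps$, where $\eps\sim G$ is symmetric about zero and unimodal. There is a randomized estimator $\wh\theta$ such that, for all such $G$ and all $\theta$,
\[
\P\big\{h_G^2(\wh\theta-\theta)\le C(\log n/n)^{5/6}\big\}\ge1-2/n .
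\]
Conversely, for $n\ge n_0$ and every estimator, there are such a $G$ and a $\theta$ for which $h_G^2(\wh\theta-\theta)\ge cn^{-5/6}$ with probability at least $1/5$.
\end{corollary}

\section{Discussion}

Validity for every noise distribution is compatible with nearly the accuracy of knowing that distribution. For noise of bounded order, the cost is an additive term $\log n/n$. For general unimodal noise it is, up to logarithms, the geometric mean of the oracle rate $\log M/n$ and the density estimation rate $n^{-2/3}$.

The results have several limits. Exact coverage needs noise that is independent of the covariates and a correct candidate. The rank-sum target of \cite{cai2023} is defined without these assumptions, and when they fail we offer only Theorem \ref{thm:oracle}. The unimodal upper and lower bounds differ by a factor of at most $C(\log n)^{5/6}$. We have not shown that the term $\log n/n$ is necessary for $K<13$, and we do not improve on \cite{wang2026} for the symmetric log-concave location problem. Finally, a finite class requires $nM^2$ concave programs, and we give no efficient algorithm for the sparse class. The constant $C_0$ plays no part in coverage, so it can be reduced in practice, but we have not studied the method numerically.

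\begin{thebibliography}{99}

\bibitem[Baraud and Birg\'e(2018)]{baraud2018}
Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general theory and applications. {\it Ann. Statist.} 46, 3767--3804.

\bibitem[Baraud et al.(2017)]{baraud2017}
Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Invent. Math.} 207, 425--517.

\bibitem[Bickel(1982)]{bickel1982}
Bickel, P. J. (1982). On adaptive estimation. {\it Ann. Statist.} 10, 647--671.

\bibitem[Birg\'e(1987)]{birge1987}
Birg\'e, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. {\it Ann. Statist.} 15, 995--1012.

\bibitem[Birg\'e(2006)]{birge2006}
Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.

\bibitem[Cai(2023)]{cai2023}
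Cai, Z. (2023). Robust model selection with application in single-cell multiomics data. arXiv:2305.05714.

\bibitem[Compton and Schramm(2026)]{compton2026}
Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

\bibitem[Compton and Valiant(2025)]{compton2025}
Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

\bibitem[Donoho(1988)]{donoho1988}
Donoho, D. L. (1988). One-sided inference about functionals of a density. {\it Ann. Statist.} 16, 1390--1420.

\bibitem[Efron(1969)]{efron1969}
Efron, B. (1969). Student's $t$-test under symmetry conditions. {\it J. Amer. Statist. Assoc.} 64, 1278--1302.

\bibitem[Feng et al.(2024)]{feng2024}
Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

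\bibitem[Gupta et al.(2023)]{gupta2023}
Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. {\it Conference on Learning Theory}.

\bibitem[H\'ajek(1962)]{hajek1962}
H\'ajek, J. (1962). Asymptotically most powerful rank-order tests. {\it Ann. Math. Statist.} 33, 1124--1147.

\bibitem[Huber(1964)]{huber1964}
Huber, P. J. (1964). Robust estimation of a location parameter. {\it Ann. Math. Statist.} 35, 73--101.

\bibitem[Kao et al.(2024)]{kao2024}
Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. {\it Conference on Learning Theory}.

\bibitem[Kim and Samworth(2016)]{kim2016}
Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. {\it Ann. Statist.} 44, 2756--2779.

\bibitem[Le Cam(1973)]{lecam1973}
Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} 1, 38--53.

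\bibitem[Lei(2020)]{lei2020}
Lei, J. (2020). Cross-validation with confidence. {\it J. Amer. Statist. Assoc.} 115, 1978--1997.

\bibitem[Liang et al.(2015)]{liang2015}
Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. {\it Conference on Learning Theory}.

\bibitem[Wang and Gao(2026)]{wang2026}
Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

\end{thebibliography}

\appendix

\section{Proofs}

We use the convention $0/0=0$. A \emph{$K$-piece function} is a sum $\sum_{j\le K}\pm u_j$ of unimodal functions with $u_ju_{j'}=0$ for $j\ne j'$. Its translates and its square are again $K$-piece functions. A unimodal $u$ has $V(u)\le3\|u\|_\infty$.

Both $h_G(d)$ and $J_\tau(G,d)$ are even in $d$. They are unchanged when $G$ is translated or reflected, and when $G$ and $d$ are rescaled together. For $J_\tau$ this follows by transforming the score. For example, replacing $\psi(y)$ by $-\psi(d-y)$ replaces $\varphi_{\psi,d,0}(y)$ by $\varphi_{\psi,d,0}(-y)$.

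\subsection{Technical Lemmas}

\begin{lemma}\label{lem:hell}
For probability laws $P,Q$ and a function $v$ with $|v|\le1$,
\[
|Pv-Qv|\le2h(P,Q)\sqrt{Qv^2}+h^2(P,Q),\qquad Pv^2\le2Qv^2+2h^2(P,Q).
\]
\end{lemma}

\begin{proof}
With densities $p$ and $q$, write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and use the Cauchy--Schwarz inequality. For the second claim, use $p\le2q+2(\sqrt p-\sqrt q)^2$.
\end{proof}

The next lemma is the offset symmetrization argument of \cite{liang2015}.

\begin{lemma}\label{lem:offset}
Let $P_n$ be the empirical law of $n$ independent draws from $P$. Let $\mathcal H$ be a class of bounded functions with at most $H$ distinct restrictions to any $n$ points. For $t>0$, with probability at least $1-\alpha$,
\[
|(P_n-P)\zeta|\le t(P_n+P)\zeta^2+\frac{\log(2H/\alpha)}{tn}\quad\text{for all }\zeta\in\mathcal H .
\]
\end{lemma}

\begin{proof}
Let $S=n\sup_\zeta\{(P_n-P)\zeta-t(P_n+P)\zeta^2\}$. Let $Z_i$ be the draws, $Z_i'$ independent copies, and $\sigma_i$ independent random signs. Jensen's inequality and symmetry, followed by the Cauchy--Schwarz inequality, give
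\begin{align*}
\E e^{tS}&\le\E\exp\Big[t\sup_\zeta\sum_i\big\{\sigma_i\zeta(Z_i)-\sigma_i\zeta(Z_i')-t\zeta^2(Z_i)-t\zeta^2(Z_i')\big\}\Big]\\
&\le\E\sup_\zeta\exp\Big[\sum_i\big\{2t\sigma_i\zeta(Z_i)-2t^2\zeta^2(Z_i)\big\}\Big]\le H .
\end{align*}
The last step conditions on the $Z_i$ and uses $\cosh x\le e^{x^2/2}$. Now apply Markov's inequality, and repeat the argument for $-\mathcal H$.
\end{proof}

\begin{lemma}\label{lem:spacings}
Let $w_1^*,\dots,w_{n+1}^*$ be the spacings of $n$ independent uniform variables on $(0,1)$. There is an absolute constant $C_0$ such that, for $\lambda=C_0\log n/n$, with probability at least $1-1/n$ we have $\max_lw_l^*\le\lambda$ and $(w_1^*,\dots,w_n^*)\in\W$.
\end{lemma}

\begin{proof}
The claim is trivial if $\lambda\ge1$. By enlarging $C_0$, we may therefore assume that $n$ is large. Write $w_l^*=E_l/S$, where the $E_l$ are independent standard exponential variables and $S=\sum_{l\le n+1}E_l$.

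First let $1\ge u_1\ge u_2\ge\dots\ge0$. We use geometrically growing blocks, as is standard for monotone functions \citep{birge1987}. Let $Z_j$ be the largest absolute partial sum of the variables $E_l-1$ within the block $2^j\le l<2^{j+1}$. Summation by parts and the bound $\sum_lu_l^2\ge\sum_j2^{j-1}u_{2^j}^2$ give
\[
\Big|\sum_l(E_l-1)u_l\Big|-\sum_lu_l^2\le\sum_j\big(u_{2^j}Z_j-2^{j-1}u_{2^j}^2\big)\le\sum_jW_j,
\]
where $W_j=\min(Z_j,Z_j^2/2^{j+1})$. We have $\E e^{t(E_l-1)}\le e^{t^2}$ for $|t|\le1/2$, so Doob's inequality yields $\P(Z_j>y)\le2\exp\{-\min(y^2/2^{j+2},y/4)\}$. Hence $\P(W_j>x)\le2e^{-x/4}$ and $\E e^{W_j/8}\le3$. The $W_j$ are independent, and there are at most $\log_2(n+1)+1$ of them. Thus $\P(\sum_jW_j>x)\le3(n+1)^2e^{-x/8}$.

A unimodal sequence splits at its mode into two monotone sequences. Take a union bound over the $2(n+1)$ choices of starting point and direction. With $L=C\log n$, we find that with probability at least $1-1/n$,
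\[
\Big|\sum_l(E_l-1)u_l\Big|\le\|u\|_2^2+L\quad\text{for all unimodal }u\in[0,1]^{n+1}.
\]
For a general unimodal $u$, apply this to $u\min(1/\|u\|_\infty,\sqrt L/\|u\|_2)$ to get
\[
\Big|\sum_l(E_l-1)u_l\Big|\le2\sqrt L\,\|u\|_2+L\|u\|_\infty .
\]
The constant sequence gives $|S-n|\le C\sqrt{Ln}\le n/2$, and the unit vectors give $\max_lE_l\le L+2$. Both claims now follow from $w_l^*-1/n=(E_l-1)/S+(n-S)/(nS)$ and $\sum_{l\le n}u_l\le\sqrt n\|u\|_2$.
\end{proof}

\begin{lemma}\label{lem:pieces}
For probability laws $G,G^*$ and a $K$-piece score $\psi$,
\[
G^*\varphi_{\psi,d,0}\le C\{J_\tau(G,d)+K\tau+h^2(G,G^*)\}.
\]
\end{lemma}

\begin{proof}
Put $\gamma=K\tau+h^2(G,G^*)$ and let $G'\in\N_\tau(G)$. For a $K$-piece function $v$ with $|v|\le1$, summing over the pieces and using the Cauchy--Schwarz inequality gives $|G'v-Gv|\le\sqrt{K\tau\,Gv^2}+K\tau$. Together with Lemma \ref{lem:hell}, this yields
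\begin{equation}\label{eq:transfer}
|G'v-G^*v|\le C\sqrt{\gamma\,G^*v^2}+C\gamma\le\tfrac12G^*v^2+C\gamma .
\end{equation}
Let $A=G^*\{\psi(\cdot+d)-\psi\}$ and $B=G^*\{\psi^2(\cdot+d)+\psi^2\}$, and define $A'$ and $B'$ in the same way from $G'$. The gain to be bounded is $A-2B$, so we may assume $B\le A/2$. Apply (\ref{eq:transfer}) to $\psi$, $\psi(\cdot+d)$ and their squares:
\[
A'\ge A-B/2-C\gamma\ge3A/4-C\gamma,\qquad B'\le3B/2+C\gamma\le3A/4+C\gamma .
\]
The gain of $\psi/4$ under $G'$ is therefore $A'/4-B'/8\ge3A/32-C\gamma$. Since $V(\psi/4)\le K$, we obtain $J_\tau(G,d)\ge3A/32-C\gamma$.
\end{proof}

\begin{lemma}\label{lem:threshold}
For every $G$, $d>0$ and $y$, $\ G(y,y+d]\le C\{J_\tau(G,d)^{1/2}+\tau\}$.
\end{lemma}

\begin{proof}
We may assume $\tau\le1$. For $G'\in\N_\tau(G)$ and any interval $I$,
\begin{equation}\label{eq:interval}
\tfrac12G(I)-\tfrac32\tau\le G'(I)\le\tfrac32\{G(I)+\tau\}.
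\end{equation}
In particular $G'(\R)\le3$. Let $b=\{G(y,y+d]/2-7\tau/2\}_+$ and $t=b/24$. The score $\psi=t\,\I_{(y+d,\infty)}$ has $V(\psi)=2t$ and $\psi(\cdot+d)-\psi=t\,\I_{(y,y+d]}$. Hence $J_\tau(G,d)\ge tb-12t^2=b^2/48$.
\end{proof}

\begin{lemma}\label{lem:testing}
Let $M\ge2$, and suppose that $1+\chi^2(Q_m\|Q_0)\le M^{1/8}$ for $m=1,\dots,M$. Then every rule $\wh m$ satisfies $M^{-1}\sum_mQ_m(\wh m=m)\le3/4$.
\end{lemma}

\begin{proof}
We have $M^{1/8}-1\le(\sqrt M-1)/4\le M/16$. With $\pi_m=Q_0(\wh m=m)$, the Cauchy--Schwarz inequality gives $Q_m(\wh m=m)\le\pi_m+\sqrt{M\pi_m}/4$. The average over $m$ is at most $1/M+1/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cover}}

We use the sign-symmetry argument of \cite{efron1969}. When $f_0=f^*$, the residuals $e_i,e_i'$ are the noise variables. The score $\psi_i$ depends only on the reference sample and on $X_i,X_i'$. Exchanging the two noise variables in pair $i$ preserves the law of the data and changes the sign of $\xi_i(f^*,f)$ for all $f$ at once. So we may multiply the $\xi_i$ by independent random signs $\sigma_i$ without changing the law of $\max_fT(f^*,f)$. Given the data, there are at most $M$ distinct vectors $(\xi_i)_{i\le n}$, and each satisfies $\E_\sigma\exp\sum_i(\sigma_i\xi_i-\xi_i^2/2)\le1$. Thus $\E\exp\{\max_fT(f^*,f)\}\le M$, and Markov's inequality completes the proof. \qed

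\subsection{Proof of Theorems \ref{thm:size} and \ref{thm:oracle}}

Let $P$ be the law of $(X,Y)$, and let $G$ be the law of $Y-f^*(X)$. Put $Q=P_{f^*,G}$, $\gamma=h^2(P,Q)$ and $\rho=\log(M/\alpha)/n$. In Theorem \ref{thm:size} we have $\gamma=0$. Write $\bar P=P\otimes P$ and $\bar Q=Q\otimes Q$, so that $h^2(\bar P,\bar Q)\le2\gamma$.

The reference residuals of $f^*$ are a sample from $G$. Condition on a reference sample for which the conclusion of Theorem \ref{thm:learn} holds. Let $\Gamma(a,a')$ be the gain under $G$ of the score learned from these residuals, so that $\Gamma(a,a')\ge J_{11\lambda}(G,a-a')$.

{\bf Step 1: concentration.} Regard $\xi=\xi(f^*,f)$ or $\xi=\xi(f,f^*)$ as a function of one pair of observations, and note that $|\xi|\le1/2$. Apply Lemma \ref{lem:offset} to these functions and their squares, with $H=4M$ and $t=1/36$. With probability at least $1-\alpha$, the following bounds hold for all of them. Since $\xi^4\le\xi^2$, the inequality for $\xi^2$ gives $\bar P_n\xi^2\le2\bar P\xi^2+C\rho$. Substituting this in the inequalities for $\xi$ and $\xi^2$ gives
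\[
|T/n-\bar P(\xi-\xi^2/2)|\le\tfrac18\bar P\xi^2+C\rho .
\]
For $b\in\{3/8,5/8\}$, Lemma \ref{lem:hell} gives $|(\bar P-\bar Q)(\xi-b\xi^2)|\le\bar Q\xi^2/8+C\gamma$. Therefore
\begin{equation}\label{eq:sandwich}
\bar Q(\xi-\xi^2)-C(\rho+\gamma)\le T/n\le\bar Q\xi+C(\rho+\gamma).
\end{equation}

{\bf Step 2: the two roles of $f^*$.} For $\xi=\xi(f^*,f)$, exchangeability gives $\bar Q\xi=0$. So $\max_fT(f^*,f)\le Cn(\rho+\gamma)$. By the definitions of $\wh f$ and $\Mset$,
\[
T(f,f^*)\le Cn(\rho+\gamma)\quad\text{for all }f\in\Mset\cup\{\wh f\}.
\]
For $\xi=\xi(f,f^*)$, put $a=(f^*-f)(X)$ and $a'=(f^*-f)(X')$. Under $\bar Q$ and given the covariates, the two residuals of $f$ have laws $G_a$ and $G_{a'}$. Since $(x-y)^2\le2x^2+2y^2$, we get $\bar Q(\xi-\xi^2)\ge\E\,\Gamma(a,a')$, where the expectation is over $X$ and $X'$. By (\ref{eq:sandwich}),
\begin{equation}\label{eq:master}
\E\,\Gamma\{(f^*-f)(X),(f^*-f)(X')\}\le C(\rho+\gamma)\quad\text{for all }f\in\Mset\cup\{\wh f\}.
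\end{equation}

{\bf Step 3: conclusion.} Apply Theorem \ref{thm:info} with $\tau=11\lambda$ and $d=a-a'$, bound $J$ by $\Gamma(a,a')$, take expectations and use (\ref{eq:master}). With $\gamma=0$, parts (a) and (b) of Theorem \ref{thm:size} follow at once. Part (d) follows because $\lambda^2\le C/n$. For part (c), Jensen's inequality gives $D_G^2(f,f^*)\le C\{\rho+\lambda+\lambda^{1/3}(\rho+\lambda)^{1/2}\}$, and $\lambda\le C\lambda^{5/6}$.

For Theorem \ref{thm:oracle}, let $\gamma^*=h^2(P,P_{f^*,G^*})$. Passing to the law of the residual gives $h^2(G,G^*)\le\gamma^*$. Since $h(Q,P_{f^*,G^*})=h(G,G^*)$, we have $\gamma\le4\gamma^*$. Theorem \ref{thm:info}(a) and (\ref{eq:master}) now give $D_{G^*}^2(\wh f,f^*)\le C(\rho+K\lambda+\gamma^*)$. The claim follows from (\ref{eq:equiv}) and the triangle inequality. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

{\bf Step 1: known noise.} Choose $d$ with $h_G^2(2d)\ge1$, which is possible because $h_G^2(d)\to2$ as $d\to\infty$. Let $X=(b,x_1,\dots,x_M)$ have independent coordinates, where the $x_m$ are random signs and $b$ is Bernoulli with mean $\pi=\log M/(24n)$. Let $f_m(X)=d\,b\,x_m$. As a reference law, let $Y$ given $X$ have law $G$ if $b=0$ and $(G_d+G_{-d})/2$ if $b=1$. The $\chi^2$ divergence for one observation is at most $\pi$, and $(1+\pi)^{3n}\le M^{1/8}$. For $j\ne m$ we have $D_G^2(f_j,f_m)\ge\pi(1-\pi)/2$. Lemma \ref{lem:testing} proves (a).

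Taking $G$ Gaussian gives the term $\log M/n$ in (b) and (c). It remains to obtain the second terms. In (c) we may assume $\log M\le n^{1/3}$, since otherwise the first term is the larger one.

{\bf Step 2: reduction to a Poisson location problem.} Let $g_0(y)=\min(1,e^{3-|y|})$. We will construct a random even function $g\ge g_0$ with $8\le\int g\le12$, and take $G$ to have density proportional to $g$. Let $X$ be uniform on $\{-1,1\}^M$ and $f_m(x)=\delta x_m$. For $j\ne m$, the variable $|(f_j-f_m)(X)-(f_j-f_m)(X')|$ lies in $\{2\delta,4\delta\}$ with probability $5/8$.

Let $Q_m$ be the law of a Poisson process with intensity $n2^{-M}g(y-\delta x_m)$, averaged over $g$. For large $n$, the process has at least $3n$ points with probability at least $19/20$. Given $g$ and this event, $3n$ of the points chosen at random form a sample from $P_{f_m,G}$. So if Lemma \ref{lem:testing} applies to the $Q_m$, every selection rule is wrong with probability at least $1/5$ for some $m$ and $g$.

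Let $\Pi_\delta$ be the law of a Poisson process on $\R$ with intensity $ng(y-\delta)$, averaged over $g$. Let $\Pi$ be either $\Pi_0$ or the Poisson law with intensity $ng_0$. Let $Q_0$ be $\Pi$ with independent uniform marks $x$. Since $g$ and $g_0$ are even, the map $(x,y)\mapsto(x,x_my)$ shows that $\chi^2(Q_m\|Q_0)=\chi^2(\Pi_\delta\|\Pi)$. We will use the standard identity
\begin{equation}\label{eq:poisson}
\E_{\nu_0}(L_\nu L_{\nu'})=\exp\int\frac{(\nu-\nu_0)(\nu'-\nu_0)}{\nu_0}
\end{equation}
for the likelihood ratios of Poisson processes with intensities $\nu$ and $\nu'$ relative to intensity $\nu_0$.

Divide $(1,2]$ into $S$ windows $W_1,\dots,W_S$ of length $w=1/S$. In both constructions $\delta\le w/4$. The restrictions of the process to the sets $W_j\cup(-W_j)$ and to the rest of the line will be independent under both $\Pi_\delta$ and $\Pi$, so $1+\chi^2$ factorizes. On $[-1,1]$ the two intensities will agree. On $|y|>2$ they will be $ng_0(y-\delta)$ and $ng_0(y)$. As $\log g_0$ is 1-Lipschitz, the rest of the line contributes a factor of at most $e^{Cn\delta^2}$.

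{\bf Step 3: unimodal noise.} Let $S=\lceil n^{1/3}\rceil$, so that $nw^3\le1$. Let $\delta=c\sqrt{\log M/n}$ with $c$ small enough that $\delta\le w/4$. Draw $t_j$ independently and uniformly from the middle half of $W_j$, and put
\[
g(y)=g_0(y)+w\sum_{j=1}^S\I(|y|\le t_j),\qquad \Pi=\Pi_0 .
\]
This function is even, unimodal and at most 2. For $d\ge\delta$ and $y\in(t_j-\delta,t_j)$ we have $g(y)-g(y+d)\ge w$. Hence
\begin{equation}\label{eq:stair}
h_G^2(d)\ge cS\delta w^2\ge c\sqrt{\log M}\,n^{-5/6}\quad\text{for all }|d|\ge\delta .
\end{equation}

Fix a window $W=W_j$ and write $t=t_j$. On $W$ the function $g$ equals $g_t(y)=b+w\I(y\le t)$, where $b\in[1,2-w]$ is a constant. After the shift, the intensity is $ng_{t+\delta}$ on $W$, and it is $ng_{t-\delta}$ on the reflection of $-W$.

Let $\wt g=\exp(\E\log g_t)$. This function takes values in $[b,b+w]$. It is 4-Lipschitz, because $\log\wt g(y)=\log b+\P(t\ge y)\log(1+w/b)$. A second-order expansion of the logarithm gives $\E g_t-\wt g\le w^2$. Let $L_\delta$ and $L_0$ be the densities of $\Pi_\delta$ and $\Pi_0$ on $W\cup(-W)$ relative to the Poisson law with intensity $n\wt g(|y|)$. By Jensen's inequality and the choice of $\wt g$,
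\[
L_0\ge\exp\Big\{-2n\int_W(\E g_t-\wt g)\Big\}\ge e^{-2}.
\]
Define $\kappa(t,t')=n\int_W(g_t-\wt g)(g_{t'}-\wt g)/\wt g$, so that $|\kappa|\le nw^3\le1$. Let $t'$ be an independent copy of $t$. By (\ref{eq:poisson}), the $\chi^2$ divergence on this pair of windows is at most
\begin{equation}\label{eq:three}
e^2\,\E\Big\{e^{\kappa(t+\delta,t'+\delta)+\kappa(t-\delta,t'-\delta)}-2e^{\kappa(t+\delta,t')+\kappa(t-\delta,t')}+e^{2\kappa(t,t')}\Big\}.
\end{equation}
Splitting the integral at $t$ and $t'$ shows that $\kappa(t,t')=A\{\min(t,t')\}+B\{\max(t,t')\}$, where
\[
A'=nw\,(b+w-\wt g)/\wt g,\qquad B'=nw\,(b-\wt g)/\wt g .
\]
These derivatives are bounded by $nw^2$ and are $8nw$-Lipschitz. The first exponent in (\ref{eq:three}) differs from $2\kappa(t,t')$ by symmetric second differences of $A$ and $B$, and hence by at most $16nw\delta^2$. The same is true of the middle exponent when $|t-t'|>\delta$. The event $|t-t'|\le\delta$ has probability at most $4\delta/w$, and on it the middle exponent differs from $2\kappa(t,t')$ by at most $2nw^2\delta$. All exponents are bounded by 2, so (\ref{eq:three}) is at most $Cnw\delta^2$.

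Multiplying over the $1/w$ windows and the rest of the line gives
\begin{equation}\label{eq:chi}
1+\chi^2(\Pi_\delta\|\Pi_0)\le e^{Cn\delta^2}\le M^{1/8},
\end{equation}
provided that the constant in $\delta$ is small. Together with (\ref{eq:stair}), this proves (c).

{\bf Step 4: noise of order $K$.} Let $S=\lfloor(K-5)/8\rfloor\ge1$ and $\delta=\log n/(10n)$. For large $n$ we have $\delta\le w/10$. In the middle half of each $W_j$, choose an interval $I_j$ independently and uniformly among $R=\lfloor w/(2\delta)\rfloor$ disjoint intervals of length $\delta$. Put $g(y)=g_0(y)+\sum_j\I(|y|\in I_j)$, and let $\Pi$ have intensity $ng_0$.

The function $\log g$ is piecewise affine with $4S+2$ breakpoints, so $G$ has order at most $8S+5\le K$. A shift by $2\delta$ or $4\delta$ moves each $I_j$ to a region where $g=1$. Hence $h_G^2\ge cS\delta\ge cK\log n/n$ at these shifts. By (\ref{eq:poisson}) and $S\le n^{1/3}$,
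\[
1+\chi^2(\Pi_\delta\|\Pi)\le e^{Cn\delta^2}\big(1+e^{2n\delta}/R\big)^S\le\exp\big(Cn\delta^2+4S^2\delta n^{1/5}\big)\le\exp\big(Cn^{-2/15}\log n\big).
\]
This is at most $2^{1/8}$ for large $n$, which proves (b). \qed

\subsection{Proof of Theorem \ref{thm:learn}}

Write $r_l=G^{-1}(U_l)$ with independent uniform variables $U_l$, and work on the event of Lemma \ref{lem:spacings} for their spacings. For a weight vector $w$, let $G^w$ put mass $w_l$ at $r_{(l)}$. Let $\wh G$ be the empirical law.

Let $v$ have bounded variation. We have $Gv=\int_0^1v\circ G^{-1}$. On the $l$th spacing, $l\le n$, the integrand differs from $v(r_{(l)})$ by at most its oscillation there. These oscillations sum to at most the total variation of $v$, and the last spacing contributes at most $\lambda\|v\|_\infty$. Thus
\begin{equation}\label{eq:quadrature}
|Gv-G^{w^*}v|\le\lambda V(v).
\end{equation}
The maps $x\mapsto\pm x-2x^2$ are 2-Lipschitz on $[-1/4,1/4]$ and vanish at zero, so $V(\varphi_{\psi,a,a'})\le4V(\psi)$. Since $w^*\in\W$, it follows that
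\begin{equation}\label{eq:lcb}
G\varphi_{\psi,a,a'}\ge\wh\Phi(\psi)\quad\text{for all }\psi,a,a'.
\end{equation}

Next let $u$ be unimodal. The sequence $u(r_{(l)})$ is unimodal, so (\ref{eq:W}) and (\ref{eq:quadrature}) give
\[
|\wh Gu-Gu|\le(\lambda\wh Gu^2)^{1/2}+4\lambda\|u\|_\infty .
\]
Applying this to $u^2$ gives $\wh Gu^2\le Gu^2+\frac12\wh Gu^2+\frac92\lambda\|u\|_\infty^2$, that is, $\wh Gu^2\le2Gu^2+9\lambda\|u\|_\infty^2$. For every $w\in\W$, we conclude that
\[
|G^wu-Gu|\le2(\lambda\wh Gu^2)^{1/2}+5\lambda\|u\|_\infty\le(8\lambda\,Gu^2)^{1/2}+11\lambda\|u\|_\infty .
\]
Hence $G^w\in\N_{11\lambda}(G)$. Translating the score turns the shifts $(a,a')$ into $(a-a',0)$, so $\max_\psi\wh\Phi(\psi)\ge J_{11\lambda}(G,a-a')$. Now apply (\ref{eq:lcb}) to the maximizer. \qed

\subsection{Proof of Theorem \ref{thm:info}}

The case $d=0$ is trivial, and we may assume $d>0$.

{\bf Part (a).} Let $\eta_d$ be the piecewise monotone version for $G^*$. On each of the $K$ intervals, its positive and negative parts are unimodal. So $\eta_d/4$ is a $2K$-piece score. By (\ref{eq:gain}), its gain under $G^*$ is at least $h_{G^*}^2(d)/8$. Apply Lemma \ref{lem:pieces}.

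\medskip
In parts (b) and (c), we translate and rescale so that the mode is 0 and $d=1$. Let $g$ be the density away from 0, and let $H(A)=\int_A(\sqrt{dG_1}-\sqrt{dG})^2$. Put $\bar J=J+\tau$. On $(0,1)$, the function $g(y-1)$ is nondecreasing and $g(y)$ is nonincreasing. Hence $\eta_1$ has a nondecreasing version on $[0,1]$, with $\eta_1(0)=-1$ and $\eta_1(1)=1$, which also accounts for a possible atom. Lemma \ref{lem:pieces}, applied with $G^*=G$ to $\eta_1\I_{[0,1]}/4$, gives
\begin{equation}\label{eq:center}
H([0,1])\le C\bar J .
\end{equation}
Reflecting $G$ exchanges $H((-\infty,0))$ and $H((1,\infty))$. So it suffices to bound the latter.

\medskip
{\bf Part (b).} The reduction to few intervals is similar to one used by \cite{compton2025}. Write $g=\sum_{l\le k}g_l$, where each $g_l$ is log-concave and maximal at 0. For $y>1$, let $q_l(y)=g_l(y-1)$ and $b_l(y)=1-g_l(y)/g_l(y-1)$. Then $q_l$ is nonincreasing, and $b_l$ is nondecreasing with values in $[0,1]$. Put $q=\sum_lq_l$ and $e=\sum_lq_lb_l=g(\cdot-1)-g$.

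Round $b_l$ and $q_l/g_l(0)$ down to a power of 2, or to zero if they are below $1/n$. This defines $\wt b_l$ and $\wt q_l$. Put $\wt q=\sum_l\wt q_l$ and $\wt e=\sum_l\wt q_l\wt b_l$. These are step functions with at most $Ck\log n$ steps, and
\[
\wt q\le q\le2\wt q+R,\qquad\wt e\le e\le4\wt e+R,\qquad R=\frac qn+\sum_lq_l\,\I\{q_l<g_l(0)/n\}.
\]
Log-concavity gives $g_l(t+y)\le g_l(t)g_l(y)/g_l(0)$ for $t,y\ge0$, and so $\int_1^\infty R\le2/n$.

At each point, either $e\le8\wt e$ or $e\le2R$. Since $e\le q$, the integrand of $H$ satisfies
\[
(\sqrt q-\sqrt{q-e})^2\le e^2/q\le64\,\wt e^{\,2}/\wt q+2R .
\]
Take $\psi=\wt e/(16\wt q)$ on $(1,\infty)$ and $\psi=0$ elsewhere. The integrand of its gain is at least $\psi\wt e-4\psi^2q\ge\wt e^{\,2}/(32\wt q)-R$. Hence $H((1,\infty))\le C\,G\varphi_{\psi,1,0}+C/n$, and Lemma \ref{lem:pieces} completes the proof.

\medskip
{\bf Part (c).} Since $h_G^2\le2$, we may assume $\tau\le1$. For integers $i\ge0$, let $s_i=G(i,i+1]^{1/2}$. This sequence is nonincreasing. Put $\Sigma=\sum_{i\ge0}(s_i-s_{i+1})^2$.

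{\bf Step 1: reduction to $\Sigma$.} For $i\ge2$ and $y\in(i,i+1]$, we have $s_{i+1}^2\le g(y)\le g(y-1)\le s_{i-2}^2$. Therefore $H((2,\infty))\le9\Sigma$. Similarly,
\[
H((1,2])\le2\int_0^1\big\{\sqrt{g(y)}-\sqrt{g(1)}\big\}^2dy+2(s_0-s_2)^2 .
\]
For $y\in(0,1]$, let $\theta(y)=\{g(y)-g(1)\}/\{g(y)+g(1)\}$. This function is nonincreasing, and $0\le\theta(y)\le\eta_1(y+1)$. By (\ref{eq:gain}), the one-piece score $\theta(\cdot-1)\I_{(1,2]}/4$ has gain at least
\[
\frac18\int_0^1\theta^2g\ge\frac1{16}\int_0^1\theta^2\{g+g(1)\}\ge\frac1{16}\int_0^1\big\{\sqrt{g}-\sqrt{g(1)}\big\}^2 .
\]
By Lemma \ref{lem:pieces}, the last integral is at most $C\bar J$. Thus
\begin{equation}\label{eq:reduce}
H((1,\infty))\le C(\bar J+\Sigma).
\end{equation}

{\bf Step 2: blocks.} Fix an integer $L\ge1$. Partition $(0,\infty)$ into consecutive half-open intervals $B_0,B_1,\dots$ of lengths $L_j=\min(2^j,L)$. Put
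\[
v_j=\{G(B_j)/L_j\}^{1/2},\qquad b_j=v_j-v_{j+1}\ge0,
\]
and $v_{-1}=v_0=s_0$. On the first unit cell of $B_j$, the value of $s_i$ lies in $[v_j,v_{j-1}]$. So the decrements $s_i-s_{i+1}$ over the cells of $B_j$ sum to at most $v_{j-1}-v_{j+1}$. They are nonnegative, and hence
\begin{equation}\label{eq:blocks}
\Sigma\le\sum_{j\ge0}(v_{j-1}-v_{j+1})^2\le4\sum_{j\ge0}b_j^2 .
\end{equation}
Let $\mathcal R=\{j:b_j\ge14\sqrt{\tau/L_j}\text{ and }b_jv_j\ge14\tau\}$. This set is finite, because $\sum_jb_jv_j\le1$.

{\bf Step 3: a score for the large decrements.} Define
\[
\chi_j=\frac{\I_{B_j}}{L_j}-\frac{\I_{B_{j+1}}}{L_{j+1}},\qquad\psi_j(y)=\sum_{i\ge1}\chi_j(y-i).
\]
Then $\psi_j$ rises in equal steps from 0 to 1 and falls back to 0, so $V(\psi_j)=3$. Moreover $\psi_j(\cdot+1)-\psi_j=\chi_j$, and both $\psi_j$ and $\psi_j(\cdot+1)$ vanish outside $B_j\cup B_{j+1}$. Let
\[
\psi=\sum_{j\in\mathcal R}t_j\psi_j,\qquad t_j=\frac{b_j}{128Lv_j}\le\frac1{128}.
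\]
At most two terms are nonzero at any point, so $\psi$ is a score and
\[
\varphi_{\psi,1,0}\ge\sum_{j\in\mathcal R}\big(t_j\chi_j-8t_j^2\,\I_{B_j\cup B_{j+1}}\big).
\]
Let $G'\in\N_\tau(G)$ and $j\in\mathcal R$. Apply the definition of $\N_\tau(G)$ to the indicators of $B_j$ and $B_{j+1}$. Using $v_j^2-v_{j+1}^2\ge b_jv_j$ and $L_{j+1}\ge L_j$, we get
\[
G'\chi_j-3\tau\ge b_jv_j-2v_j\sqrt{\tau/L_j}-5\tau\ge b_jv_j/2 .
\]
Also $v_j^2\ge14\tau$, so (\ref{eq:interval}) gives $G'(B_j\cup B_{j+1})\le\frac32(2Lv_j^2+\tau)\le4Lv_j^2$. Since $V(\psi)\le3\sum_{j\in\mathcal R}t_j$,
\begin{equation}\label{eq:large}
J\ge\sum_{j\in\mathcal R}\Big(\frac{t_jb_jv_j}2-32Lt_j^2v_j^2\Big)=\frac1{512L}\sum_{j\in\mathcal R}b_j^2 .
\end{equation}

{\bf Step 4: the small decrements.} Consider first the indices with $b_j<14\sqrt{\tau/L_j}$. Those with $L_j<L$ contribute at most $C\tau\sum_j2^{-j}$ to $\sum_jb_j^2$. Those with $L_j=L$ contribute at most $14s_0\sqrt{\tau/L}$, because $\sum_jb_j\le s_0$. For the indices with $0<b_jv_j<14\tau$, we use $b_j\le v_j$ to write
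\[
b_j^2\le b_j\Big(\frac{14\tau}{v_j}\Big)^{5/6}v_j^{1/6}\le(14\tau)^{5/6}\int_{v_{j+1}}^{v_j}v^{-2/3}\,dv .
\]
These terms sum to at most $3(14\tau)^{5/6}$. Lemma \ref{lem:threshold} gives $s_0^2\le C\bar J^{1/2}$. Combining these bounds with (\ref{eq:blocks}) and (\ref{eq:large}),
\[
\Sigma\le C\big(L\bar J+\tau^{1/2}\bar J^{1/4}L^{-1/2}+\tau^{5/6}\big).
\]
Choose $L=\lceil\tau^{1/3}\bar J^{-1/2}\rceil$. Since $\tau\le\bar J$, we obtain $\Sigma\le C(\bar J+\tau^{1/3}\bar J^{1/2})$. Together with (\ref{eq:center}) and (\ref{eq:reduce}), this proves (c).

\medskip
{\bf Part (d).} If $I_G$ is the Fisher information, then $h_G^2(d)\le\min(2,I_Gd^2/4)$. Covering a bounded interval of mass at least $1/2$ by intervals of length $d$ shows that $\sup_yG(y,y+d]\ge c_G\min(d,1)$ for some $c_G>0$. Apply Lemma \ref{lem:threshold}. \qed

\subsection{Proof of Corollary \ref{cor:loc}}

Let $X$ be an independent random sign and put $Y=X(\theta+\eps)$. By symmetry, $X\eps$ has law $G$ and is independent of $X$. Apply Theorem \ref{thm:size}(c) to the class $\{x\mapsto tx:t\in\R\}$, with $M=13n^3$ and $\alpha=1/n$. The squared distance between the slopes $t$ and $\theta$ is $h_G^2\{2(t-\theta)\}/2$.

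It remains to check that $h_G$ is nondecreasing on $[0,\infty)$. For $d>0$, an atom at the mode does not contribute to the Hellinger affinity of $G$ and $G_d$. The affinity therefore equals $\int_0^\infty\!\int_0^\infty|I_u\cap(I_v+d)|\,du\,dv$, where the sets $I_u=\{\sqrt g>u\}$ are nested intervals up to null sets. Each integrand is nonincreasing in $d$. This proves the upper bound.

For the lower bound, use Step 3 of the proof of Theorem \ref{thm:lower} with $M=2$ and $\theta=\pm\delta$. By symmetry, (\ref{eq:chi}) holds for both signs. Lemma \ref{lem:testing} and the Poisson reduction show that the sign of $\wh\theta$ is wrong with probability at least $1/5$ for some $\theta$ and $g$. On that event $|\wh\theta-\theta|\ge\delta$, and (\ref{eq:stair}) applies. \qed

\end{document}
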